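\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\D}[2]{D_\phi(#1\,\|\,#2)}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Ddk}{\mathcal{D}_d^k}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}_N}

\begin{document}

\title{Minimax excess risk over independence structures\\ beyond the Kullback-Leibler loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ISDE estimates a density on $[0,1]^d$ by a product over blocks of at most $k$ features. Pujol showed, under conditions on the marginals, that its Kullback-Leibler loss exceeds that of the best such product by a remainder whose exponent does not depend on $d$. We study how far this extends to other losses, for fixed $1\le k<d$ and arbitrary estimators. Under conditions on the marginals alone, it extends to no other $f$-divergence. For joint densities in a $\beta$-H\"older ball and bounded away from zero, the minimax expected excess loss from $N$ samples is of exact order
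\[
N^{-\frac{2\beta}{2\beta+k}}+N^{-\frac{8\beta}{4\beta+d+k}}
\]
for the squared Hellinger, chi-square, Jensen-Shannon and reverse Kullback-Leibler divergences, among others. The ambient dimension thus returns exactly when $d>3k+4\beta$. For total variation, on the same class, the rate is $N^{-\beta/(2\beta+d)+o(1)}$, as if there were no structure.
\end{abstract}

\section{NOTATIONS}

We fix integers $1\le k<d$. Densities are defined on $[0,1]^d$, and $1$ denotes the uniform density. For an integrable function $v$ and $S\subset\{1,\dots,d\}$, the marginal $v_S$ is obtained by integrating out the features outside $S$. The model $\Ddk$ consists of the densities $\prod_{S\in\mathcal P}g_S(x_S)$, where $\mathcal P$ is any partition of the features into blocks of size at most $k$.

For $\beta>0$ and $j=\lceil\beta\rceil-1$, the H\"older norm $\|v\|_\beta$ is the maximum of the uniform norms of the derivatives of order at most $j$ and of the $(\beta-j)$-H\"older constants of the derivatives of order $j$.

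A \emph{generator} is a convex function $\phi:(0,\infty)\to[0,\infty)$ with $\phi(1)=0$. For a positive density $f$ and a density $g$, we set
\begin{equation}
\D{f}{g}=\int\ell(f,g),\qquad \ell(y,t)=t\,\phi(y/t),\qquad \psi(z)=\phi(z)-z\phi'(z),
\end{equation}
where $\ell(y,0)$ is defined as a limit. The function $\ell$ is convex in $t$, and $\partial_t\ell(y,t)=\psi(y/t)$ wherever $\phi$ is differentiable. The Kullback-Leibler (KL) divergence has generator $\phi_{\mathrm{KL}}(z)=z\log z-z+1$, for which $\psi(z)=1-z$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,k,\phi$ and on the parameters $\beta,L,A$ of the class of densities, but not on $f$ or on the sample size. Rates are stated for large sample sizes.

\section{INTRODUCTION}

\subsection{Independence structure and excess risk}

\paragraph{Well-specified model} Let $X_1,\dots,X_N$ be iid with a $\beta$-H\"older density $f$. When $f\in\Ddk$, the rates of estimation in $L_p$ norms are those of dimension $k$ \cite{lepski,rebelles}. Analogous results for more general graphical models are given in \cite{vta}.

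\paragraph{ISDE} The algorithm ISDE \cite{isde} selects a product of marginal estimators by hold-out likelihood. Its analysis in \cite{pujol} does not assume that $f\in\Ddk$. It assumes that the marginals of order at most $k$ are $\beta$-H\"older with $\beta\le2$, bounded above and below, and flat at the boundary. The conclusion is that, with high probability and up to logarithms,
\begin{equation}\label{eq:pujol}
\KL{f}{\hat f}-\inf_{g\in\Ddk}\KL{f}{g}\lesssim N^{-\frac{\beta}{2\beta+k}}.
\end{equation}
So the curse of dimensionality is avoided even when the model is wrong. Bounds of the same kind hold for forests and trees \cite{forest,bgpv}, also under KL loss.

\paragraph{Minimax excess risk} In \cite{isde,pujol} the KL loss is chosen for an algorithmic reason: it is additive over blocks. We ask whether \eqref{eq:pujol} survives a change of loss when computation is free. For a class $\mathcal C$ of densities, define the bias and the minimax excess risk by
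\begin{equation}
B_\phi(f)=\inf_{g\in\Ddk}\D{f}{g},\qquad
\R(\phi,\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\Big\{\E\,\D{f}{\hat f}-B_\phi(f)\Big\}.
\end{equation}
The infimum is over all density estimators, whether or not they take values in $\Ddk$.

\subsection{Other losses}

\paragraph{Oracle inequalities} Aggregation gives oracle inequalities with leading constant one for the KL and squared $L_2$ losses \cite{yang,rt}. The general inequalities for the Hellinger distance have a larger constant \cite{bbs}. For total variation and unrestricted $f$, a constant below two is impossible \cite{cdss,bkm}. These lower bounds use arbitrarily rough densities and give no rate under smoothness.

\paragraph{Projections} The projection of a density on a parametric model is studied in \cite{beran} for the Hellinger distance and in \cite{kbw} for general divergences. The authors of \cite{kbw} note that the equation defining the projection is linear in $f$ for the KL and $L_2$ losses, and nonlinear in their other examples. They give conditions for $\sqrt N$-consistency. We know of no earlier determination of $\R$ for an $f$-divergence other than KL, even for $k=1$.

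\subsection{Goal of this work}

We first show that, under conditions on the marginals alone, $\R$ stays bounded away from zero unless $D_\phi$ is a multiple of KL. We then consider the class $\F$ of joint densities in a H\"older ball that are bounded away from zero. Our main result, Theorem \ref{thm:main}, gives the following rates on $\F$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ll}
\hline
Loss & $\R(\phi,\F)$\\ \hline
KL & $N^{-\frac{2\beta}{2\beta+k}}$\\
Squared Hellinger, $\chi^2$, Jensen-Shannon, reverse KL & $N^{-\frac{2\beta}{2\beta+k}}+N^{-\frac{8\beta}{4\beta+d+k}}$\\
Total variation & $N^{-\frac{\beta}{2\beta+d}+o(1)}$\\ \hline
\end{tabular}
\end{center}

The first line also follows from standard aggregation and is listed for comparison. The second has the following explanation. The KL projection of $f$ on $\Ddk$ depends only on marginals of $f$. The Hellinger projection also depends on how much $f$ oscillates: it moves mass away from the values of $x_S$ above which $f$ is rough. The estimator must therefore learn a function of $k$ variables, each value of which is a quadratic functional in the other $d-k$ variables.

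Several of our tools are borrowed. The preliminary impossibility result uses the birthday argument of \cite{cdss,bkm}. The lower bounds use random bumps as in \cite{bm} and priors with matching moments as in \cite{lns}. The upper bound uses a cubic expansion around a pilot estimator, with a truncation of the cubic term, as is done for scalar functionals in \cite{bm,kp,robins}. A rate mixing function and functional estimation also arises for heterogeneous treatment effects \cite{kbrw}. Two further difficulties have to be solved here. The lower bound must hold for estimators that leave the model, whose excess loss can be negative. The upper bound needs the marginals of a nonlinear transform of $f$ in $L_2$, down to scales much finer than those at which the roughness of $f$ can be measured.

\subsection{Organization of the paper}

Section \ref{sec:cond} explains why joint smoothness is needed and sets our conditions. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds for smooth divergences, and Section \ref{sec:thm} collects them in the main theorem. Total variation is treated in Appendix \ref{sec:tv}.

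\section{CONDITIONS}\label{sec:cond}

\subsection{Conditions on the marginals are not enough}

Let $\mathcal U_K$ be the set of densities with $1/K\le f\le K$ whose marginals of order $d-1$ are all uniform. They satisfy all the conditions on marginals made in \cite{pujol}. Under KL loss, the estimator $\hat f=1$ has zero excess loss on $\mathcal U_K$.

From now on, $1/h$ is an even integer and the \emph{cells} are the $h^{-d}$ cubes of the regular grid of step $h$.

\begin{prop}[Characterization of the KL loss]\label{prop:char}
Let $\phi$ be a generator that is not a multiple of $\phi_{\mathrm{KL}}$. There are $K,c>0$ such that $\R(\phi,\mathcal U_K)\ge c$ for all $N$. Moreover, for every $N$ and every estimator, some $f\in\mathcal U_K$ satisfies $\D{f}{\hat f}\ge B_\phi(f)+c$ with probability at least $c$.
\end{prop}

\begin{proof}
Consider the laws $\nu$ with mean one that are supported on finitely many differentiability points of $\phi$. Suppose that $\int\psi\,d\nu$ has the same value $\lambda$ for all of them. Two-point laws then show that $(\psi(z)-\lambda)/(z-1)$ is constant, so $\psi$ is affine almost everywhere. Integrating $(\phi(z)/z)'=-\psi(z)/z^2$ and using $\phi\ge0=\phi(1)$, we find that $\phi$ is a multiple of $\phi_{\mathrm{KL}}$. Hence there are two such laws with $\int\psi\,d\nu_+\ne\int\psi\,d\nu_-$.

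Let $w_\pm$ be $1$-periodic step functions whose values have distribution $\nu_\pm$. Let $\omega(x)=\pm\sgn(x_1-1/2)$ with a fair random sign. On each cell $Q$, set
\[
f(x)=w_{\omega(x)}\big((x_1+\dots+x_d)/h+U_Q\big),
\]
with independent $U_Q$ uniform on $[0,1]$. The average of $f$ across a cell along any one coordinate is $1$. So $f\in\mathcal U_K$ for some $K$ independent of $h$. The density $1+t\omega$ belongs to $\Ddk$ for $|t|<1$, and
\[
\D{f}{1+t\omega}=\tfrac12\int\ell(y,1+t)\,d\nu_+(y)+\tfrac12\int\ell(y,1-t)\,d\nu_-(y)
\]
has a nonzero derivative at $t=0$. Thus $B_\phi(f)\le\D{f}{1}-c_1$, with $c_1>0$ independent of $h$.

Put $\lambda=\frac12\int\psi\,d(\nu_++\nu_-)$ and choose a support point $z$ with $\psi(z)\ge\lambda$. On cells containing no observation we use $\ell(y,t)\ge\ell(y,1)+\psi(y)(t-1)$. On the other cells we use
\[
\ell(y,t)\ge\psi(z)t+\phi'(z)y\ge\ell(y,1)+\lambda(t-1)-C.
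\]
As $\int(\hat f-1)=0$, this gives
\[
\D{f}{\hat f}\ge\D{f}{1}+W-CNh^d,\qquad W=\int_{\text{empty cells}}(\psi(f)-\lambda)(\hat f-1),
\]
and $|W|\le C$. With probability at least $1-N^2h^d$, the observations lie in distinct cells. For such a sample, the likelihood integrates to $1$ over the shifts $U_Q$ of the occupied cells. So $\omega$ and the other shifts keep their prior law, and the conditional mean of $W$ is zero. It follows that $|\E W|\le CN^2h^d$. For small $h$ we get $\E W\ge-c_1/4$ and, since $W$ is bounded, $\mathbb P(W\ge-c_1/2)\ge c$. Both claims follow by taking also $CNh^d\le c_1/4$.
\end{proof}

\subsection{Regularity conditions}

\paragraph{Densities} We fix $\beta>0$, $L>1$ and $A>0$, and work with
\begin{equation}
\F=\big\{f\text{ density on }[0,1]^d:\ \|f\|_\beta\le L,\ e^{-A}\le f\le e^A\big\}.
\end{equation}

\paragraph{Divergences} A generator is \emph{regular} if it is $C^\infty$ with $\phi''>0$. We rescale it so that $\phi''(1)=1$. Then $\psi(1)=0$ and $\psi'(z)=-z\phi''(z)<0$. The \emph{order} of $\phi$ is
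\begin{equation}
r=\inf\{j\ge2:\ \psi^{(j)}(1)\ne0\}\in\{2,3,\dots,\infty\}.
\end{equation}
KL has infinite order, and $r=2$ exactly when $\phi'''(1)\ne-1$. This holds for every power divergence $\phi''(z)=z^{q-2}$ with $q\ne1$, which covers the reverse KL, squared Hellinger and $\chi^2$ divergences. It also holds for every symmetric regular divergence, such as Jensen-Shannon, because $\phi(z)=z\phi(1/z)$ implies $\phi'''(1)=-3/2$.

For regular $\phi$, and densities with values in a fixed compact subset of $(0,\infty)$, Taylor's formula gives
\begin{equation}\label{eq:equiv}
c\|f-g\|_2^2\le\D{f}{g}\le C\|f-g\|_2^2.
\end{equation}

\section{LOWER BOUND}\label{sec:lower}

\subsection{A prior with hidden labels}\label{sec:prior}

\paragraph{Construction} A \emph{column} is the union of the $h^{k-d}$ cells that have a given projection on the first $k$ coordinates. We group the columns in pairs. Independently for each pair, a fair coin gives the label $+1$ to one column and $-1$ to the other. Let $\omega(x)$ be the label at $x$ and $\omega_Q$ its value on the cell $Q$. For $|t|<1$, the function $1+t\omega$ is a density depending on $k$ features, so it belongs to $\Ddk$.

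Let $\chi$ be the Legendre polynomial of degree $p\ge2$, and write $\langle G\rangle=\frac12\int_{-1}^1G(\xi)\,d\xi$. We have $|\chi|\le1$ on $[-1,1]$, $\langle\xi^j\chi\rangle=0$ for $j<p$, and $\langle\xi^p\chi\rangle\ne0$. Given the labels, draw independent variables $\xi_Q$ with densities $(1+\omega_Q\chi)/2$ on $[-1,1]$.

Let $b_0\in C^\infty(\mathbb R)$ be supported in $[0,1]$, with $|b_0|\le1$ and $\int b_0=0$. Put $b(x)=\prod_ib_0(x_i)$, and let $b_Q(x)=b((x-x_Q)/h)$, where $x_Q$ is the lowest corner of $Q$. Our random density is
\begin{equation}
f=1+a\sum_Q\xi_Qb_Q,\qquad a=c_bh^\beta.
\end{equation}
We take $c_b\le1/2$ small enough that $f\in\F$ for all $h$. All the marginals of $f$ of order less than $d$ are uniform.

One choice of $b_0$ will be used twice. If $\zeta\le1$ is smooth, positive on $(0,1)$ and zero elsewhere, then
\begin{equation}\label{eq:skew}
b_0(x)=\zeta(3x)-\tfrac12\zeta\big((3x-1)/2\big)
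\end{equation}
satisfies $\int b_0=0$, $\int\sgn b_0=-1/3$, and $\int b_0^j\ne0$ for every odd $j\ge3$.

\paragraph{Poissonization} We let the estimator observe a Poisson process $Y$ of intensity $2Nf$. An estimator based on $N$ observations can be applied to $N$ random points of $Y$, with output $1$ if there are too few points. That event has probability at most $e^{-cN}$, independently of $f$. It therefore suffices to prove polynomial lower bounds on the Bayes excess risk of randomized estimators based on $Y$.

\subsection{What the sample reveals}

Set
\begin{equation}
s=2Nh^da^2,\qquad \gamma=h^{k-d}s^p.
\end{equation}
These quantities measure the information available on one coefficient and on one label.

\begin{lem}[Posterior means]\label{lem:post}
If $s\le1$, then for every cell $Q$ and every bounded function $G$ on $[-1,1]$,
\[
\E\big(\E[G(\xi_Q)\mid Y]-\langle G\rangle\big)^2\le4s\|G\|_\infty^2+4e^4\gamma\,\langle G\chi\rangle^2.
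\]
\end{lem}

\begin{proof}
Let $Y_Q$ and $Y'$ be the points inside and outside $Q$. Let $P_\xi$ be the law of $Y_Q$ given $\xi_Q=\xi$. As $\phi_{\mathrm{KL}}(z)\le(z-1)^2$, we have $\KL{P_\xi}{P_0}\le s$. The conditional mutual information of $\xi_Q$ and $Y_Q$ given $Y'$ is then at most $s$. By Pinsker's inequality,
\[
\E\big(\E[G(\xi_Q)\mid Y]-\E[G(\xi_Q)\mid Y']\big)^2\le2s\|G\|_\infty^2.
\]
Next, $\E[G(\xi_Q)\mid Y']=\langle G\rangle+m\langle G\chi\rangle$ with $m=\E[\omega_Q\mid Y']$. It remains to show that $\E m^2\le2e^4\gamma$.

Let $\pi_\pm$ be the densities of $Y'$ given $\omega_Q=\pm1$. Then
\begin{equation}\label{eq:m}
\E m^2=\frac12\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2.
\end{equation}
These two laws are products that differ in at most $2h^{k-d}$ factors, one for each cell in the pair of columns containing $Q$. In a cell $Q'$ with $n'$ points, the two factors have densities $\Lambda_\pm=\langle(1\pm\chi)\Lambda_\xi\rangle$ with respect to $P_0$, where
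\[
\Lambda_\xi=\prod_{y\in Y_{Q'}}\big(1+a\xi b_{Q'}(y)\big).
\]
Both laws $(1\pm\chi)/2$ are centered, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Jensen's inequality gives $\Lambda_\pm\ge z^{-n'}$ with $z=e^{a^2}$. Hence
\[
\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le z^{n'}\langle\chi\Lambda_\xi\rangle^2.
\]
The exponential formula for Poisson processes and $\int b=0$ give
\[
\E_{P_0}\big[z^{n'}\Lambda_\xi\Lambda_{\xi'}\big]=\exp\Big(2Nh^d(z-1)+zs\,\xi\xi'\textstyle\int b^2\Big).
\]
We expand in powers of $\xi\xi'$ and average against $\chi(\xi)\chi(\xi')$. The terms of degree less than $p$ vanish. Since $z\le1+2a^2\le2$, the squared Hellinger distance in one cell is at most
\[
e^{2s}\sum_{j\ge p}\frac{(2s)^j}{j!}\le e^4s^p.
\]
The squared Hellinger distance is subadditive over products, so \eqref{eq:m} is at most $2e^4\gamma$.
\end{proof}

\subsection{Conclusion}

\begin{prop}[Lower bound]\label{prop:lower}
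For every regular $\phi$, $\R(\phi,\F)\ge cN^{-\frac{2\beta}{2\beta+k}}$. If $\phi$ has finite order $r$, then also $\R(\phi,\F)\ge cN^{-\frac{4r\beta}{4\beta+d+k}}$.
\end{prop}

\begin{proof}
The first bound is classical. Convexity gives $\phi(z)\ge c(z-1)^2/(z+1)$, so $\D{f}{g}\ge c\|f-g\|_1^2$ by the Cauchy-Schwarz inequality. Densities that depend only on the first $k$ features have zero bias. Among them, take the perturbations of $1$ by signed bumps of width $h\asymp N^{-1/(2\beta+k)}$ and height $ch^\beta$. Assouad's lemma \cite[Chapter 2]{tsybakov} gives $\sup_f\E\|\hat f-f\|_1\ge ch^\beta$, which proves the bound.

If $d\le k+4(r-1)\beta$, then
\[
\frac{4r\beta}{4\beta+d+k}\ge\frac{2r\beta}{2r\beta+k}\ge\frac{2\beta}{2\beta+k},
\]
and the second bound follows from the first. We now assume $d>k+4(r-1)\beta$ and use the prior with $p=r$. Write
\[
\psi(1+y)=-y+\kappa y^r+O(|y|^{r+1}),\qquad\kappa\ne0.
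\]
We compare what the oracle and the estimator gain over the uniform density. In the next two steps, constants depend on $\phi$ only, $a$ is small, and $s\le1$.

\emph{Gain of the oracle.} For $|t|\le1/2$, Taylor's formula gives
\[
\E\,\D{f}{1+t\omega}\le\E\,\D{f}{1}+t\Delta+Ct^2,
\]
where
\[
\Delta=\E\int\omega\,\psi(f)=\kappa\langle\xi^r\chi\rangle a^r\int b^r+O(a^{r+1}).
\]
Taking $t=-\Delta/(2C)$, we obtain
\begin{equation}\label{eq:oraclegain}
\E B_\phi(f)\le\E\,\D{f}{1}-ca^{2r}\Big(\int b^r\Big)^2+Ca^{2r+2}.
\end{equation}

\emph{Gain of the estimator.} The function $\ell$ is convex in $t$, and $\partial_t^2\ell$ is bounded below on $[1/2,3/2]^2$. Hence, for $y\in[1/2,3/2]$ and all $t\ge0$,
\[
\ell(y,t)\ge\ell(y,1)+\psi(y)(t-1)+c_1\min\{(t-1)^2,|t-1|\}.
\]
Define
\[
Z(x)=\E[\psi(f(x))\mid Y]-\kappa\langle\xi^r\rangle a^r\int b^r,
\]
so that $|Z|\le Ca\le c_1$. We use $\int(\hat f-1)=0$ and then minimize at each point over the value of $\hat f$:
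\begin{align*}
\E\big[\D{f}{\hat f}-\D{f}{1}\mid Y,\hat f\big]
&\ge\int\Big(Z(\hat f-1)+c_1\min\{(\hat f-1)^2,|\hat f-1|\}\Big)\\
&\ge-\frac1{4c_1}\int Z^2.
\end{align*}
For $x\in Q$, the function $G(\xi)=\psi(1+a\xi b_Q(x))$ satisfies
\[
\|G\|_\infty\le Ca,\qquad|\langle G\chi\rangle|\le Ca^r,\qquad\langle G\rangle=\kappa\langle\xi^r\rangle a^rb_Q(x)^r+O(a^{r+1}).
\]
With $\sigma^2=\langle\xi^r\rangle^2\int(b^r-\int b^r)^2$, Lemma \ref{lem:post} gives
\begin{equation}\label{eq:estgain}
\E\,\D{f}{\hat f}\ge\E\,\D{f}{1}-C\big(sa^2+\gamma a^{2r}+\sigma^2a^{2r}+a^{2r+2}\big).
\end{equation}

\emph{Choice of the parameters.} By \eqref{eq:oraclegain} and \eqref{eq:estgain}, the Bayes excess risk is at least
\begin{equation}\label{eq:bayes}
a^{2r}\Big[c\Big(\int b^r\Big)^2-C\sigma^2-C\big(sa^{2-2r}+\gamma+a^2\big)\Big].
\end{equation}
We first fix $b$ so that $c(\int b^r)^2-C\sigma^2>0$. For odd $r$ we have $\sigma=0$, and \eqref{eq:skew} works. For even $r$ we take $b_0$ close in $L_1$ to $\mathbf 1_{[0,1/2]}-\mathbf 1_{[1/2,1]}$, so that $\int b^r$ is close to $1$ and $\sigma$ is close to $0$.

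We then take $h\sim c_0N^{-2/(4\beta+d+k)}$. The quantity
\[
h^{k-d}s^2=4c_b^4N^2h^{4\beta+d+k}
\]
is as small as we wish if $c_0$ is small. In particular $s\le h^{(d-k)/2}$, and $\gamma\le h^{k-d}s^2$ is small. Finally $sa^{2-2r}\to0$, because $(d-k)/2>2(r-1)\beta$. So \eqref{eq:bayes} is at least $ch^{2r\beta}$.
\end{proof}

\section{UPPER BOUND}\label{sec:upper}

In this section $\phi$ is regular. We split the sample into a fixed number of batches of size $n\asymp N$, and put
\begin{equation}
\rho_n=\max\Big\{n^{-\frac{2\beta}{2\beta+k}},\,n^{-\frac{8\beta}{4\beta+d+k}}\Big\},\qquad
\delta=C_0\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}}.
\end{equation}

\paragraph{Pilot estimator} For $C_0$ large enough, one batch gives an estimator $\tilde f\in\F$ with
\begin{equation}\label{eq:pilot}
\sup_{f\in\F}\mathbb P\big(\|\tilde f-f\|_\infty>\delta\big)\le1/n.
\end{equation}
This is the usual uniform rate. It is obtained from the projection estimator on piecewise polynomials of degree at most $\beta$, on a grid of step of order $(\log n/n)^{1/(2\beta+d)}$. One applies Bernstein's inequality to each coefficient and a union bound, and then takes a nearest point of $\F$ in uniform norm.

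\paragraph{H\"older calculus} Products and compositions with smooth functions preserve bounded sets of H\"older functions. We also use the sharper product inequality \cite[Appendix A]{hormander}
\begin{equation}\label{eq:tame}
\|uv\|_\beta\le C\big(\|u\|_\infty\|v\|_\beta+\|u\|_\beta\|v\|_\infty\big).
\end{equation}

\subsection{Regularity of the oracle}

The best approximation of $f$ in $\Ddk$ is no longer a product of marginals of $f$, so its regularity has to be proved.

\begin{lem}[Smooth oracle]\label{lem:oracle}
There is a constant $H$ such that, for all $f\in\F$, the infimum defining $B_\phi(f)$ is attained in
\[
\G=\{g\in\Ddk:\ \|\log g\|_\beta\le H\}.
\]
\end{lem}

\begin{proof}
Suppose first that $\psi$ is bounded. Then $g\mapsto\D{f}{g}$ is Lipschitz in $L_1$, so we may restrict the infimum to products whose factors are bounded away from $0$ and $\infty$. Take such a product and one of its blocks $S$. Write $x$ for the features in $S$, $y$ for the others, and $q(y)$ for the product of the other factors. Define
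\[
\Gamma(x,t)=\partial_t\int\ell\big(f(x,y),tq(y)\big)\,dy=\int q(y)\,\psi\Big(\frac{f(x,y)}{tq(y)}\Big)\,dy.
\]
For each $x$, this is a continuous increasing bijection from $t\in(0,\infty)$ onto $(\psi(\infty),\psi(0^+))$. For $\lambda$ in that interval, let $t_\lambda(x)$ solve $\Gamma(x,t)=\lambda$.

Since $f(x,y)\le e^{2A}f(x',y)$ and $\psi$ decreases, we have $\Gamma(x,e^{2A}t)\ge\Gamma(x',t)$. Thus $t_\lambda(x)\le e^{2A}t_\lambda(x')$ for all $x,x'$. It follows that $\int t_\lambda$ increases continuously from $0$ to $\infty$. We choose $\lambda$ so that $t_\lambda$ is a density, and then $e^{-2A}\le t_\lambda\le e^{2A}$. By convexity, every density $g_S$ satisfies
\[
\D{f}{g_Sq}\ge\D{f}{t_\lambda q}+\lambda\int(g_S-t_\lambda)=\D{f}{t_\lambda q}.
\]

We replace each factor in turn by the corresponding $t_\lambda$. This does not increase the divergence, and afterwards all factors lie in $[e^{-2A},e^{2A}]$. We then make a second pass. During that pass, $\Gamma$ has $\beta$-H\"older norm at most $C$ on $[0,1]^S\times[e^{-3A},e^{3A}]$, and $\partial_t\Gamma\ge c$ there. No regularity of $q$ is needed for this. We deduce that $\|t_\lambda\|_\beta\le C$. For $\beta\le1$ this follows from
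\[
c\,|t_\lambda(x)-t_\lambda(x')|\le|\Gamma(x,t_\lambda(x'))-\Gamma(x',t_\lambda(x'))|.
\]
For $\beta>1$ it follows by repeatedly differentiating the identity $\nabla t_\lambda(x)=-(\nabla_x\Gamma/\partial_t\Gamma)(x,t_\lambda(x))$.

So the infimum can be restricted to products whose factors lie in $[e^{-2A},e^{2A}]$ and have H\"older norm at most $C$. This set is compact in uniform norm, and it is contained in $\G$ for a suitable $H$.

For general $\phi$, put $m=e^{A+2Ad}$. Define a regular generator by $\bar\phi''=\zeta\phi''$, where $\zeta$ is smooth, $0<\zeta\le1$, $\zeta=1$ on $[1/m,m]$, and $\int_0^\infty z\bar\phi''(z)\,dz<\infty$. Then $\bar\phi\le\phi$ and $\bar\psi$ is bounded. The minimizer $g$ found for $\bar\phi$ satisfies $1/m\le f/g\le m$, and the two generators agree on that interval. So $g$ is also a minimizer for $\phi$.
\end{proof}

\subsection{Estimation of the marginals of the gradient}

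In this subsection $\tilde f\in\F$ and a density $g$ are known and not random. We assume $\|\tilde f-f\|_\infty\le\delta$ and $\|\log g\|_\beta\le4H$. We want to estimate the marginals of
\[
w=g\,\psi(f/g),
\]
which is the gradient of $\D{f}{g}$ with respect to $\log g$. We have $\|w\|_\beta\le C$. With $u=f-\tilde f$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|w-w^\circ\|_\infty\le C\delta^4,\qquad w^\circ=\sum_{j=0}^3a_ju^j,\qquad a_j=\frac{g^{1-j}}{j!}\psi^{(j)}(\tilde f/g).
\end{equation}
The functions $a_j$ are known, and $\|a_j\|_\beta\le C$.

The next lemma estimates linear forms in $w^\circ$. Its bias is controlled in two norms, and the second control is what will let us reach fine scales.

\begin{lem}[For a fixed resolution]\label{lem:res}
Let $n\le M\le n^2$. There are a function $e_M$ and estimators $\hat T_M(\varphi)$, based on three batches, such that for every bounded $\varphi$,
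\[
\E\hat T_M(\varphi)=\int\varphi\,(w^\circ-e_M),\qquad\Var\hat T_M(\varphi)\le C\frac{M}{n^2}\|\varphi\|_2^2,
\]
and
\[
\|e_M\|_\infty\le CM^{-2\beta/d},\qquad\|e_M\|_\beta\le CM^{-\beta/d}.
\]
\end{lem}

\begin{proof}
\emph{Smoothing.} Let $K(x,z)$ be the kernel of the orthogonal projection of $L_2([0,1]^d)$ on the polynomials of degree at most $\beta$. For $0<t\le1$, set
\[
K_tu(x)=\int_{[0,1]^d}K(x,z)\,u\big((1-t)x+tz\big)\,dz.
\]
As $K$ is a polynomial, $\|K_tu\|_\beta\le C$. Taylor's formula at $x$ gives $\|K_tu-u\|_\infty\le Ct^\beta$. After a change of variable, $K_t$ has a kernel bounded by $Ct^{-d}\mathbf 1\{\|x-y\|_\infty\le t\}$. It therefore acts on finite measures, and it is bounded on $L_2$ uniformly in $t$.

Put
\[
t_1=n^{-1/d},\qquad t_2=(nM)^{-1/(2d)},\qquad t_3=M^{-1/d},
\]
and $u_i=K_{t_i}u$, $v_i=u-u_i$. We have $t_1\ge t_2\ge t_3$, $t_2^2=t_1t_3$ and $t_1^2\le t_3$.

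\emph{Bias.} Direct expansion gives
\begin{align*}
u^2&=\big[2u_3u-u_3^2\big]+v_3^2,\\
u^3&=\big[3u_2^2u-2u_2^3+3u_1(2u_3u-u_3^2-2u_2u+u_2^2)\big]+3u_1v_3^2+(3v_1-2v_2)v_2^2.
\end{align*}
Replacing $u^2$ and $u^3$ in $w^\circ$ by the brackets yields $w^\circ-e_M$, where
\[
e_M=(a_2+3a_3u_1)v_3^2+a_3(3v_1-2v_2)v_2^2.
\]
We have $\|v_i\|_\infty\le Ct_i^\beta$ and $\|v_i\|_\beta\le C$. Together with \eqref{eq:tame}, this gives
\[
\|e_M\|_\infty\le C\big(t_3^{2\beta}+t_1^\beta t_2^{2\beta}\big)\le Ct_3^{2\beta},\qquad
\|e_M\|_\beta\le C\big(t_3^\beta+t_1^\beta t_2^\beta\big)\le Ct_3^\beta.
\]

\emph{Estimator.} For a batch with empirical measure $P_n$, let $\hat\mu=P_n-\tilde f\,dx$ and $\hat u_i=K_{t_i}\hat\mu$. These are unbiased for $u\,dx$ and $u_i$. Every monomial of $w^\circ-e_M$ has at most three unknown factors, and at most one of them is $u$. We estimate these factors on distinct batches, using $\hat u_i$ for $u_i$ and $\hat\mu$ for $u\,dx$. Integrating against $\varphi$ and summing over the monomials defines $\hat T_M(\varphi)$, which has the stated mean.

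\emph{Variance.} For a fixed function $\varphi$, both $\int\varphi\,d\hat\mu$ and $\int\varphi\,\hat u_i$ have variance at most $C\|\varphi\|_2^2/n$. Moreover $\sup_x\E\hat u_i(x)^2\le Cm_i$, where $m_i=t_i^{-d}/n$, that is,
\[
m_1=1,\qquad m_2=\sqrt{M/n},\qquad m_3=M/n.
\]
Condition on all factors of a monomial but the last. The mean conditional variance is at most $C\|\varphi\|_2^2/n$ times the product of the $m_i$ of the conditioned factors. The conditional mean is an estimator of the same form with one factor fewer, in which $\varphi$ is multiplied by a bounded function. By induction, a quadratic monomial has variance at most $Cm_3\|\varphi\|_2^2/n$. A cubic monomial beginning with $u_iu_j$ has variance at most $Cm_im_j\|\varphi\|_2^2/n$. In the bracket for $u^3$, the pair $(i,j)$ is $(2,2)$, $(1,3)$ or $(1,2)$. In each case $m_im_j\le M/n$.
\end{proof}

\begin{prop}[Marginals of the gradient]\label{prop:grad}
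For $|S|=k$, there is an estimator $\hat w_S$ based on three batches with $\E\|\hat w_S-w_S\|_2^2\le C\rho_n$.
\end{prop}

\begin{proof}
Let $E_j$ be the space of piecewise polynomials of degree at most $\beta$ on the dyadic grid of step $2^{-j}$ in $[0,1]^S$. Let $W_0=E_0$ and $W_j=E_j\ominus E_{j-1}$. Then $\dim W_j\le C2^{kj}$. Writing $\Pi$ for orthogonal projections, we have
\begin{equation}\label{eq:jackson}
\|v-\Pi_{E_j}v\|_2+\|\Pi_{W_j}v\|_2\le C2^{-j\beta}\|v\|_\beta.
\end{equation}
Let $J$ be the largest integer with $2^{-4\beta J}\ge\rho_n$. Then
\begin{equation}\label{eq:J}
2^{-4\beta J}\le C\rho_n,\qquad2^{2J}\le n^{\frac1{2\beta+k}},\qquad2^J\le n^{\frac2{4\beta+d+k}}.
\end{equation}
We use the levels $j\le2J$. Beyond level $J$, the resolution in the ambient space \emph{decreases} as the resolution in $x_S$ increases:
\[
M_j=\max\Big\{n,\ 2^{dJ-\frac{d+k}2(j-J)_+}\Big\}\in[n,n^2].
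\]
With $\mathcal B_j$ an orthonormal basis of $W_j$, set
\[
\hat w_S=\sum_{j=0}^{2J}\sum_{\varphi\in\mathcal B_j}\hat T_{M_j}(\varphi)\,\varphi.
\]

By Lemma \ref{lem:res} and \eqref{eq:J}, the integrated variance is at most
\[
C\sum_{j\le2J}\frac{2^{kj}M_j}{n^2}\le C\frac{2^{2kJ}}{n}+C\frac{2^{(d+k)J}}{n^2}\sum_{i\ge0}2^{-(d-k)i/2}\le C\rho_n.
\]
The bias $w_S-\E\hat w_S$ equals
\[
(w_S-\Pi_{E_{2J}}w_S)+\Pi_{E_J}(e_{M_J})_S+\Pi_{E_{2J}}(w-w^\circ)_S+\sum_{i=1}^J\Pi_{W_{J+i}}(e_{M_{J+i}})_S.
\]
Taking a marginal increases neither the uniform norm nor the H\"older norm. The first two terms have squared norm at most $C2^{-4\beta J}$, by \eqref{eq:jackson} and by the uniform bound on $e_{M_J}$. The third has squared norm at most $C\delta^8\le C\rho_n$, by \eqref{eq:taylor} and because $2\beta+d<4\beta+d+k$. For the last term we use orthogonality, \eqref{eq:jackson} and the H\"older bound on $e_M$. Its squared norm is at most
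\[
C\sum_{i=1}^J2^{-2\beta(J+i)}M_{J+i}^{-2\beta/d}\le C2^{-4\beta J}\sum_{i\ge1}2^{-\beta(1-k/d)i}\le C\rho_n.\qedhere
\]
\end{proof}

\subsection{The estimator}

If $f$ is far from $\Ddk$, the pilot estimator already beats the oracle. If $f$ is close to $\Ddk$, we enlarge the model to a convex set of log-densities and make a fixed number of gradient steps.

\begin{prop}[Upper bound]\label{prop:upper}
For every regular $\phi$, $\R(\phi,\F)\le C\rho_N$. If $\phi$ has infinite order, then $\R(\phi,\F)\le CN^{-\frac{2\beta}{2\beta+k}}$.
\end{prop}

\begin{proof}
Let $V\subset L_2$ be the space of functions with zero integral that are sums of functions of at most $k$ features. Put $g_\theta=e^\theta/\int e^\theta$, $\alpha=\min(\beta,1)$ and $\eta=\delta^{\alpha/(4\alpha+2d)}$. With $\operatorname{osc}=\sup-\inf$, define the compact convex set
\[
\Theta=\big\{\theta\in V:\ \|\theta\|_\beta\le2H,\ \operatorname{osc}(\theta-\log\tilde f)\le\eta\big\}.
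\]
For $\theta\in\Theta$ we have $\|\log g_\theta\|_\beta\le4H$. Since $g_\theta$ and $\tilde f$ are both densities, we also have $|\log(g_\theta/\tilde f)|\le\eta$.

We output $\tilde f$ if $\min_{g\in\G}\|\tilde f-g\|_2\ge\sqrt\delta$ or if $\Theta$ is empty. Otherwise we output $g_{\theta_T}$, where $\theta_T\in\Theta$ is constructed below. The loss is always at most $C$, so the event in \eqref{eq:pilot} contributes at most $C/n$. We now condition on a pilot with $\|\tilde f-f\|_\infty\le\delta$. Let $g^*\in\G$ be the oracle given by Lemma \ref{lem:oracle}.

\emph{Far from the model.} If $\min_{g\in\G}\|\tilde f-g\|_2\ge\sqrt\delta$, then \eqref{eq:equiv} gives
\[
\D{f}{\tilde f}\le C\delta^2\le c(\sqrt\delta-\delta)^2\le\D{f}{g^*}.
\]
The excess loss is not positive.

\emph{Close to the model.} In the other case, \eqref{eq:equiv} gives $B_\phi(f)\le C\delta$, and then $\|\tilde f-g^*\|_2\le C\sqrt\delta$. A function $v$ with $\|v\|_\beta\le C$ satisfies $|v|\ge\|v\|_\infty/2$ on a set of volume at least $c\|v\|_\infty^{d/\alpha}$. Hence $\|v\|_\infty\le C\|v\|_2^{2\alpha/(2\alpha+d)}$, and $\|\tilde f-g^*\|_\infty\le C\eta^2$. For large $n$, it follows that $\log g^*-\int\log g^*\in\Theta$. Writing $\Phi(\theta)=\D{f}{g_\theta}$, a minimizer $\theta^*$ of $\Phi$ over $\Theta$ therefore satisfies
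\begin{equation}\label{eq:relax}
\Phi(\theta^*)\le B_\phi(f).
\end{equation}

\emph{Derivatives of $\Phi$.} Fix $\theta\in\Theta$ and write $g=g_\theta$, $z=f/g$ and $w=g\psi(z)$. The gradient of $\Phi$ on $V$, for the $L_2$ inner product $(\cdot,\cdot)$, is
\[
\nabla\Phi(\theta)=\Pi_V\Big(w-g\int w\Big).
\]
By the Hoeffding decomposition,
\[
\Pi_Vv=\sum_{1\le|S|\le k}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}v_{S'},
\]
so $\Pi_Vv$ is a bounded linear function of the marginals of $v$ of order $k$. Proposition \ref{prop:grad} thus provides, from three fresh batches, an estimator $\hat G$ with
\begin{equation}\label{eq:noise}
\E\|\hat G-\nabla\Phi(\theta)\|_2^2\le C\rho_n.
\end{equation}

For bounded $v\in V$ and $\bar v=v-\int gv$, the second derivative of $\Phi$ in the direction $v$ is
\[
\int g\,z^2\phi''(z)\,\bar v^2+\int g\,\psi(z)\big(\bar v^2-\Var_gv\big).
\]
Define $|v|^2=\Var_{\tilde f}v$. This is a known Hilbert norm on $V$, equivalent to the $L_2$ norm. Both $z$ and $g/\tilde f$ are $1+O(\eta)$ uniformly. So the second derivative lies between $(1-\epsilon)|v|^2$ and $(1+\epsilon)|v|^2$, where $\epsilon=C\eta$.

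\emph{Gradient steps.} Start from any $\theta_0\in\Theta$. Given $\theta_i$, compute $\hat G_i$ satisfying \eqref{eq:noise} at $\theta_i$, and set
\[
\theta_{i+1}=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{(\hat G_i,\theta)+\frac{1+\epsilon}2|\theta-\theta_i|^2\Big\}.
\]
The optimality of $\theta_{i+1}$ for this quadratic function on a convex set gives
\[
(\hat G_i,\theta_{i+1}-\theta^*)\le\frac{1+\epsilon}2\Big(|\theta^*-\theta_i|^2-|\theta_{i+1}-\theta_i|^2-|\theta_{i+1}-\theta^*|^2\Big).
\]
Taylor's formula at $\theta_i$, applied to $\theta_{i+1}$ and to $\theta^*$, gives
\[
\Phi(\theta_{i+1})-\Phi(\theta^*)\le(\nabla\Phi(\theta_i),\theta_{i+1}-\theta^*)+\frac{1+\epsilon}2|\theta_{i+1}-\theta_i|^2-\frac{1-\epsilon}2|\theta^*-\theta_i|^2.
\]
We combine the two inequalities and use
\[
(\nabla\Phi(\theta_i)-\hat G_i,\theta_{i+1}-\theta^*)\le C\|\nabla\Phi(\theta_i)-\hat G_i\|_2^2+\tfrac14|\theta_{i+1}-\theta^*|^2.
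\]
For $\Delta_i=\Phi(\theta_i)-\Phi(\theta^*)+\frac14|\theta_i-\theta^*|^2$, we obtain
\[
\E\Delta_{i+1}\le C\rho_n+\epsilon\,\E|\theta_i-\theta^*|^2\le C\rho_n+4\epsilon\,\E\Delta_i.
\]
Now $\Delta_0\le C$, and $\epsilon$ decays as a power of $n$. So there is an integer $T$, depending only on $\beta$ and $d$, with $(4\epsilon)^T\le1/n$ for large $n$. Then $\E\Delta_T\le C\rho_n$. We have used $3T+1$ batches, and \eqref{eq:relax} proves the first claim.

\emph{Infinite order.} In this case $\|w-(g-f)\|_\infty\le C_j\eta^j$ for every $j$. We estimate $w_S$ by $g_S-\hat f_S$, where $\hat f_S$ is the usual projection estimator on $E_j$ with $2^j\asymp n^{1/(2\beta+k)}$. Then \eqref{eq:noise} holds with $n^{-2\beta/(2\beta+k)}$ in place of $\rho_n$, and the rest of the proof is unchanged.
\end{proof}

\section{THEOREM}\label{sec:thm}

Propositions \ref{prop:lower}, \ref{prop:upper} and \ref{prop:tv} together prove our main result.

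\begin{thm}[Minimax excess risk]\label{thm:main}
Fix $1\le k<d$, $\beta>0$, $L>1$ and $A>0$. The following hold as $N\to\infty$.
\begin{enumerate}
\item If $\phi$ is regular of order $2$, then
\[
\R(\phi,\F)\asymp
\begin{cases}
N^{-\frac{2\beta}{2\beta+k}}&\text{if }d\le3k+4\beta,\\[2pt]
N^{-\frac{8\beta}{4\beta+d+k}}&\text{if }d\ge3k+4\beta.
\end{cases}
\]
This applies to the squared Hellinger, $\chi^2$, Jensen-Shannon and reverse KL divergences.
\item If $\phi$ is regular of finite order $r$, then $\R(\phi,\F)\ge cN^{-\frac{4r\beta}{4\beta+d+k}}$. If it is regular of infinite order, then $\R(\phi,\F)\asymp N^{-\frac{2\beta}{2\beta+k}}$.
\item If $\phi(z)=|z-1|$, then $\R(\phi,\F)=N^{-\frac{\beta}{2\beta+d}+o(1)}$.
\end{enumerate}
\end{thm}

By the second statement, a regular divergence admits on $\F$ a positive exponent independent of $d$ if and only if its generator has the same Taylor series at $1$ as $\phi_{\mathrm{KL}}$. Among real-analytic regular generators, only $\phi_{\mathrm{KL}}$ has this property.

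The threshold is met in the dimensions for which ISDE was designed. One experiment in \cite{isde} has $d=32$ and $k=3$. For $\beta=2$, the optimal exponent is then $4/7$ under KL loss and $16/43$ under squared Hellinger loss. For order $2$ and $d>7k+12\beta$, no estimator attains even the rate in \eqref{eq:pujol}, in expectation and uniformly over $\F$.

It matters that the bias has coefficient exactly one, as it does in \eqref{eq:pujol}. For regular $\phi$ and $\theta\in\Theta$, we have $\D{f}{g_\theta}=(1+O(\eta))\KL{f}{g_\theta}$ when the pilot is accurate. Running the gradient steps for the KL loss on the same set $\Theta$ therefore gives, uniformly over $\F$,
\[
\E\,\D{f}{\hat f}\le(1+C\eta)B_\phi(f)+CN^{-\frac{2\beta}{2\beta+k}}.
\]
The ambient dimension then affects the speed at which the leading constant tends to one. Under conditions on the marginals alone, the leading constant cannot tend to one with a vanishing remainder, except for KL. This follows from Proposition \ref{prop:char}, since the bias is bounded on $\mathcal U_K$.

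\section{CONCLUSION}

The KL loss plays a statistical role in the guarantee for ISDE, in addition to its algorithmic one. Under conditions on the marginals, it is the only $f$-divergence for which the excess risk can vanish. With a smooth joint density bounded away from zero, divergences of order $2$ share its rate exactly when $d\le3k+4\beta$. Beyond that threshold the optimal exponent is $8\beta/(4\beta+d+k)$.

Some questions remain. We have not found the exact exponent for generators of order $3\le r<\infty$, nor the subpolynomial factor for total variation. Our lower bounds apply to ISDE with any marginal estimators, but the estimator of Section \ref{sec:upper} need not take values in $\Ddk$, and estimators that do may be slower. We have not studied its running time or the dependence of the constants on $d$.

\appendix

\section{Excess risk in total variation}\label{sec:tv}

For $\phi(z)=|z-1|$ we have $\D{f}{g}=\|f-g\|_1$. The best approximation now depends on medians of the oscillations of $f$, and no finite number of moments determines a median.

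\begin{prop}[Total variation]\label{prop:tv}
For $\phi(z)=|z-1|$ and every $\varepsilon>0$, there is $c_\varepsilon>0$ such that
\[
c_\varepsilon N^{-\frac{\beta}{2\beta+d}-\varepsilon}\le\R(\phi,\F)\le C\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+d}}.
\]
\end{prop}

\begin{proof}
The pilot estimator \eqref{eq:pilot} gives the upper bound. For the lower bound, we use the prior of Section \ref{sec:prior} with the bump \eqref{eq:skew} and an odd degree $p\ge3$. If $\chi_j$ denotes the Legendre polynomial of degree $j$, then
\[
\langle\chi\sgn\rangle=\int_0^1\chi_p=\frac{\chi_{p-1}(0)-\chi_{p+1}(0)}{2p+1}\ne0,
\]
because the two values in the numerator are nonzero and have opposite signs.

\emph{Gain of the oracle.} Let $U$ be uniform on the cube and independent of the rest. For any cell $Q$,
\[
\E\|f-(1+at\omega)\|_1=a\,\E|\xi_Qb(U)-t\omega_Q|.
\]
The last expectation does not depend on $h$. Since $\xi_Qb(U)\ne0$ almost surely, its derivative at $t=0$ is $-\langle\chi\sgn\rangle(-1/3)^d\ne0$. So there is $c_p>0$ with
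\[
\E B_\phi(f)\le\E\|f-1\|_1-c_pa.
\]

\emph{Gain of the estimator.} Let $\bar f$ be $\hat f$ clipped to $[1-a,1+a]$. At every point,
\[
|f-\hat f|\ge|f-\bar f|\ge|f-1|-\sgn(f-1)(\bar f-1).
\]
On the cell $Q$ we have $\sgn(f-1)=\sgn(\xi_Q)\sgn(b_Q)$. Lemma \ref{lem:post} with $G=\sgn$ therefore gives, for $s\le1$,
\[
\E\|f-\hat f\|_1\ge\E\|f-1\|_1-Ca\sqrt{s+\gamma}.
\]

\emph{Choice of the parameters.} We have $\gamma=(2c_b^2N)^ph^{p(2\beta+d)-d+k}$. Take
\[
h\sim c_0N^{-\frac{1}{2\beta+d-(d-k)/p}}.
\]
If $c_0$ is small, $\gamma$ is as small as we wish, and $s^p=\gamma h^{d-k}\to0$. The Bayes excess risk is then at least $c_pa/2$, which is of order $h^\beta$. Taking $p$ large proves the claim.
\end{proof}

\end{document}
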